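\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Claim}{Claim}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\lI}{\ell_{\mathrm{I}}}
\newcommand{\ld}{\ell_{\mathrm{double}}}

\begin{document}
\title{On Diploid Genome Assembly with\\ Unbridged Double Repeats}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mahajan, Jain and Kashyap gave necessary conditions for assembling a diploid genome up to switch errors from error-free reads. The algorithms they analyzed require more: every double repeat must be bridged. They asked whether this gap can be closed. We give a polynomial-time assembler that attains their lower bound on the read length, provided that no long repeat covers a heterozygous locus on the second haplotype, and no long repeat of the first haplotype has its copies at a distance dividing the total genome length. Our sufficient conditions are implied by theirs for de Bruijn graphs. A second assembler, which is told the genome length, attains the exact information-theoretic read length at high enough coverage. Above their lower bound, its running time is exponential only in the number of branching $k$-mers that cover a heterozygous locus on the second haplotype. Finally, some restriction on the genome is unavoidable. Unless $\mathrm{NP}=\mathrm{RP}$, polynomial-time assembly in the worst case needs reads that can bridge the longest double repeat, even when that repeat has length at least $n^{1-\delta}$ and reads of length $O(\log n)$ determine the two haplotypes of length $n$.
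\end{abstract}

\section{Introduction}
A sequencing experiment reports a genome as a collection of short substrings, called reads, whose locations are unknown. \emph{De novo} assembly is the task of recovering the genome from them. Lander and Waterman \cite{lw} computed how many reads are needed to cover every position. Repeats make further demands, because the reads must also reveal how the copies of a repeat connect to their surroundings.

For a haploid genome these demands are well understood. Ukkonen \cite{ukk} and Pevzner \cite{pev} identified triple and interleaved repeats as the obstacles to recovering a string from all its substrings of a given length. Bresler \emph{et al.} \cite{bbt} extended this to randomly placed reads. Their MultiBridging algorithm succeeds when the genome is covered, interleaved repeats are bridged, and all copies of triple repeats are bridged. Shomorony \emph{et al.} \cite{skct} obtained a similar guarantee with overlap graphs. Thus, although the usual optimization formulations of assembly are NP-hard \cite{med}, the minimum read length is attained in polynomial time. Joint reconstruction of several strings has been studied in probabilistic models \cite{naj,ls}. Bankevich \cite{ban} recently gave a graph that represents exactly the genomes consistent with a read set.

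A diploid genome consists of two nearly identical haplotypes. Mahajan, Jain and Kashyap \cite{mjk} studied its reconstruction up to switch errors for arbitrary repeat structure. Their necessary conditions resemble the haploid ones. Their sufficient conditions, for the greedy and de Bruijn graph algorithms, require all double repeats to be bridged. On their simulated diploid chromosome 19, the lower bound on the read length is $9{,}319$, while these algorithms need at least $16{,}812$. They left open whether an information-optimal algorithm exists. We know of no later work that narrows this gap.

In this paper, we answer the question in the model of \cite{mjk}.
\begin{enumerate}[label=(\alph*)]
\item We give a polynomial-time assembler that is correct under the necessary conditions of \cite{mjk} and three further conditions (Theorem~\ref{th:main}). The main one asks for a double repeat to be bridged if it covers a heterozygous locus on the second haplotype. The others are an analogue of the triple-repeat condition of \cite{bbt} and an arithmetic non-degeneracy condition. This contains the de Bruijn graph guarantee of \cite{mjk}. It attains their lower bound on the read length when the long repeats meet the first and last of these conditions (Corollary~\ref{cor:cov}).
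\item Given the genome length and enough coverage, a second assembler works at every read length at which the read distribution determines the genome. Above the lower bound of \cite{mjk}, it is fixed-parameter tractable in the number of branching $k$-mers that cover a heterozygous locus on the second haplotype (Theorem~\ref{th:count}).
\item Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm is information-optimal on all diploid genomes (Theorem~\ref{th:hard}). The double-repeat barrier, proved in \cite{mjk} for three algorithms, then holds in the worst case for every efficient algorithm.
\end{enumerate}

\section{Preliminaries}
\subsection{Notations and Definitions}
The genome is a pair $(\HH_0,\HH_1)$ of circular strings of length $n$ over $\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}$, indexed modulo $n$. Position $t$ is a \emph{heterozygous locus} if $\HH_0[t]\ne\HH_1[t]$. We assume throughout that the $2n$ rotations of the haplotypes are distinct. Hence there is a heterozygous locus, and every match between two places extends to a maximal match of length less than $n$.

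The input consists of $N$ error-free reads of length $L\le n$. Their starting points are independent and uniform over the $2n$ possibilities. We write $\lambda=N/(2n)$, so the \emph{coverage depth} is $c=\lambda L$. The \emph{$\ell$-spectrum} is the multiset of the $2n$ substrings of length $\ell$.

A \emph{double repeat} is a pair of occurrences (\emph{copies}) of a nonempty string that start at different positions, are preceded by different letters, and are followed by different letters. A \emph{triple repeat} has three copies at different positions, neither all preceded nor all followed by the same letter. Two double repeats with different strings form an \emph{interleaved repeat} if their starting positions alternate around the circle. The prefix \emph{intra} means that all copies lie on one haplotype. An \emph{inter-double repeat} has one copy on each haplotype. Its \emph{offset} is the start on $\HH_1$ minus the start on $\HH_0$, modulo $n$.

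A repeat is \emph{bridged} if some read contains one of its copies together with a letter on each side. The maximum length of a double repeat is $\ld$.

A pair $(\GG_0,\GG_1)$ equals the genome \emph{up to switch errors} if the two strings can be rotated so that $\{\GG_0[t],\GG_1[t]\}=\{\HH_0[t],\HH_1[t]\}$ for all $t$.

The length $|W|$ of a walk is its number of edges. Subwalks of a closed walk may wrap around it. A \emph{unitig} of a digraph is a maximal path whose interior vertices have in-degree and out-degree $1$. Its two ends may coincide.

\subsection{Problem Statement}
Determine the read lengths and coverage depths at which the genome can be recovered up to switch errors with probability at least $1-\epsilon$, and decide when this can be done in polynomial time.

\section{Information theoretic necessary conditions}
The necessary conditions given in \cite{mjk} are the following.
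\begin{enumerate}[label=I\arabic*)]
\item Every intra-triple and intra-interleaved repeat is bridged.
\item Of any two inter-double repeats with the same offset, at least one is bridged.
\item Every two adjacent letters of each haplotype lie in a common read.
\end{enumerate}
We use them as a benchmark; none of our proofs depends on their necessity. Let $\lI$ be the largest length of an intra-triple repeat, or of the shorter member of a pair occurring in I1 or I2. The lower bound of \cite{mjk} is $L\ge\lI+2$, whereas the sufficient conditions there need $L\ge\ld+2$.

The argument for I1 and I2 exhibits a second genome that explains the reads equally well. We also use the exact form of this criterion. Let $L^*$ be the least $\ell\ge2$ such that every pair of circular strings of length $n$ with the genome's $\ell$-spectrum equals the genome up to switch errors. A spectrum determines all shorter spectra, so this property holds for every $\ell\ge L^*$. If $2\le L<L^*$, a wrong genome has the same read distribution as the true one.

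\section{Sufficient conditions for two algorithms}

\subsection{Context graph algorithm}
\subsubsection{Algorithm}
The algorithm has one parameter, an integer $k$ with $1\le k<L$. It uses neither $n$ nor read counts. It first builds a graph and then extracts the haplotypes from it.

A \emph{flanking} of a nonempty string $w$ is a substring $xwy$ of the genome, where $x$ and $y$ are letters. We call $w$ \emph{branching} if its flankings show at least two letters $x$ and at least two letters $y$. We call $w$ \emph{resolved} if $|w|<k$ and some read contains a flanking of $w$. A double or triple repeat is resolved if its string is, and an interleaved repeat is resolved if one of its two members is. A bridged double or triple repeat shorter than $k$ is resolved. A string that contains an unresolved string is unresolved.

A string is \emph{open} if it is branching, unresolved and shorter than $k$, and no proper substring has these three properties. A substring $s$ of the genome with $1\le|s|\le k$ is a \emph{context} if
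\begin{enumerate}[label=(\roman*)]
\item $s$ without its first letter contains no open string, and
\item $|s|=k$ or $s$ has an open prefix.
\end{enumerate}
Every context is unresolved. Exactly one context ends just before position $t$ of $\HH_i$, namely the longest string of length at most $k$ that ends there and satisfies (i). Denote it by $h_i(t)$. If $h_i(t)=s$ and $\HH_i[t]=y$, then $h_i(t+1)$ is a suffix of $sy$, so it is determined by $s$ and $y$.

The \emph{context graph} $D$ has the contexts as vertices, and an edge $h_i(t)\to h_i(t+1)$ labeled $\HH_i[t]$ for all $i,t$. The label is the last letter of the head, so there are no parallel edges. Each $h_i$ is a closed walk that spells $\HH_i$, and we refer to $t$ as time.

Algorithm~\ref{alg:graph} builds $D$. It resolves repeats in the manner of MultiBridging \cite{bbt}, including the inference of a second flanking from the first. Open strings play a role similar to the core strings of \cite{ban}. The new part of our method is the second stage.

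\begin{algorithm}[t]
\small
\caption{: Building the context graph}\label{alg:graph}
\begin{algorithmic}[1]
\State $S_1,S_2\gets$ the substrings of lengths $1,2$ of the reads
\State $O\gets\emptyset$; $S_3,\dots,S_{k+1}\gets\emptyset$
\For{$j=1,\dots,k-1$}
 \For{each $w\in S_j$ containing no member of $O$}
  \State $X\gets\{x:xw\in S_{j+1}\}$, $Y\gets\{y:wy\in S_{j+1}\}$
  \State $F\gets$ the flankings of $w$ found in reads
  \If{$|X|=1$ or $|Y|=1$}
   \State $F\gets\{xwy:x\in X,\ y\in Y\}$
  \ElsIf{$F=\emptyset$}
   \State add $w$ to $O$
  \ElsIf{$F=\{xwy\}$}
   \State add $x'wy'$ to $F$, with $x'\in X\setminus\{x\}$, $y'\in Y\setminus\{y\}$
  \EndIf
  \State $S_{j+2}\gets S_{j+2}\cup F$
 \EndFor
\EndFor
\State Take $O$ as the set of open strings, and the contexts in $\bigcup_jS_j$ as vertices.
\State For each vertex $s$ and each $sy\in\bigcup_jS_j$, add an edge labeled $y$ from $s$ to the suffix of $sy$ that is a context.
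\end{algorithmic}
\end{algorithm}

Consider a closed walk that is not a repetition of a shorter one and visits no vertex more than twice. Its twice-visited vertices and twice-used edges form vertex-disjoint paths, which we call \emph{bands}. A band may be a single vertex. In the graph traced by the walk, the first vertex of a band has in-degree $2$ and the last has out-degree $2$. All other in-degrees and out-degrees are $1$. The walk is \emph{plain} if the traversals of no two bands alternate.

Suppose a plain walk has the form $BUBC$, where $B$ is a band and the interior vertices of $U$ are visited once. We call $U$ a \emph{loop}, write $B_U=B$, and put $d_U=|U|+|B_U|$. \emph{Deleting} $U$ gives the plain walk $BC$, which is shorter by $d_U$. \emph{Inserting} is the inverse operation. A path $U$ from $u$ to $v$, with new edges and new interior vertices, can be inserted into $W$ if $W$ has a subpath from $v$ to $u$ all of whose vertices are visited once. The result is plain.

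Algorithm~\ref{alg:walk} orders the unitigs of $D$ by nondecreasing length, breaking ties arbitrarily. A unitig $U$ from $u$ to $v$ \emph{fits} a closed walk $W$ at $P$ if $P$ is a subwalk of $W$ from $u$ to $v$, $|P|=|U|$, and $P$ consists of unitigs earlier than $U$.

The idea is that a stretch carried only by $\HH_1$ runs parallel to a stretch of $\HH_0$ of the same length. Discarding all unitigs that have such a parallel walk removes these stretches. It may also remove some loops of $h_0$ by a coincidence of lengths, and the trials put those loops back.

\begin{algorithm}[t]
\small
\caption{: Extracting the haplotypes from $D$}\label{alg:walk}
\begin{algorithmic}[1]
\State If $D$ has two components, \textbf{return} the strings spelled by their plain walks.
\State Scan the unitigs in order. Discard $U$ if the unitigs kept so far contain a walk with the same ends and length. Otherwise keep $U$.
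\State $Z^-\gets$ the plain walk of the kept graph
\For{each edge $e$ of $Z^-$ and each $E$ that is a discarded unitig or \emph{none}} \Comment{one \emph{trial}}
 \State $W\gets Z^-$
 \For{each discarded $U\ne E$, in order}
  \If{$U$ fits $W$ at no subwalk avoiding $e$}
   \State insert $U$ into $W$; if impossible, abandon the trial
  \EndIf
 \EndFor
 \State \emph{Accept} the trial if every discarded, uninserted unitig fits $W$ and has length at most $|W|$, and no inserted $U$ has $d_U$ dividing $2|W|$.
\EndFor
\State Take the walk $W$ of an accepted trial. Form $W'$ by substituting each discarded, uninserted unitig for a subwalk at which it fits.
\State \textbf{return} the strings spelled by $W$ and $W'$
\end{algorithmic}
\end{algorithm}

\subsubsection{Sufficient conditions for correct reconstruction}
\begin{enumerate}[label=A\arabic*)]
\item I1--I3 hold with ``resolved'' in place of ``bridged''.
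\item Every double repeat with a copy on $\HH_1$ that covers a heterozygous locus is resolved.
\item If a branching string shorter than $k$ has three or more flankings, each of them occurs in a read.
\item If an unresolved double repeat has both copies on $\HH_0$, neither clockwise distance between their starts divides $2n$.
\end{enumerate}

\begin{Theorem}\label{th:main}
Under A1--A4, Algorithms~\ref{alg:graph} and~\ref{alg:walk} return the genome up to switch errors in time polynomial in $NL$.
\end{Theorem}

For $k=L-1$, Condition A1 follows from I1--I3. Condition A3 corresponds to the requirement in \cite{bbt} that all copies of a triple repeat be bridged. No condition limits the distance between heterozygous loci. The algorithm sees only the reads, so it is enough that the hypotheses hold after exchanging the haplotypes, or after any rephasing that preserves the reads.

The de Bruijn graph conditions of \cite{mjk} are that $k>\ld$ and that every $(k+1)$-mer is covered by a read. They make every repeat resolved and give A3, so they imply A1--A4. The following consequence is proved in the Appendix.

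\begin{Corollary}\label{cor:cov}
Let $k>\lI$. Suppose no double repeat of length at least $k$ has a copy on $\HH_1$ covering a heterozygous locus, or has both copies on $\HH_0$ at a clockwise distance dividing $2n$. Then for $L\ge k+1$ the error probability is at most
\[
\Pr[\text{\rm I3 fails}]+\sum_{\ell<k}b_\ell\,e^{-\lambda(L-\ell-1)} .
\]
Here $b_\ell$ is the total number of flankings of branching strings of length $\ell$ that occur at two or more positions. In particular, if the hypothesis holds for $k=\lI+1$, then read length $\lI+2$ suffices at high enough coverage.
\end{Corollary}

\subsubsection{Proof of the sufficiency of Conditions A1--A4}

\begin{Claim}\label{cl:graph}
Algorithm~\ref{alg:graph} outputs the context graph.
\end{Claim}
\begin{proof}
By I3, $S_1$ and $S_2$ are the substrings of the genome of lengths $1$ and $2$. We show by induction that after round $j$, the set $O$ consists of the open strings of length at most $j$, and $S_{j+2}$ consists of the flankings of the strings of length $j$ that contain no open string.

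Round $j$ examines exactly the substrings $w$ of length $j$ with no proper open substring. For such $w$, the induction hypothesis shows that $X$ and $Y$ are the true sets of preceding and following letters. If one is a singleton, $w$ is not open and every $xwy$ with $x\in X$, $y\in Y$ occurs. Otherwise $w$ is branching, and it is open exactly when the reads show no flanking.

Suppose the reads show a flanking of a branching $w$. If $w$ has at least three flankings, they show all of them by A3. If it has two, these differ in both the first and the last letter, so a missing one is inferred correctly. This completes the induction.

By (i), every context $s$ and every extension $sy$ in the genome belongs to $\bigcup_jS_j$. The last two lines therefore give $D$.
\end{proof}

The next claim collects facts about plain walks. Part (a) is essentially the classical haploid result \cite{pev,bbt}.

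\begin{Claim}\label{cl:plain}
Let $W$ be a plain walk and $D_W$ its graph.
\begin{enumerate}[label=(\alph*)]
\item $W$ can be computed from $D_W$, up to rotation, in polynomial time.
\item $D_W$ has treewidth at most $2$.
\item Let $U$ be a nonempty path from $u$ to $v$ (possibly $u=v$) whose interior vertices have in-degree and out-degree $1$. If $D_W$ has a nonempty walk from $u$ to $v$ using no edge of $U$, then $U$ is a loop.
\end{enumerate}
\end{Claim}
\begin{proof}
If $W$ has a band, a shortest stretch between two traversals of the same band is a loop, because bands do not alternate. So repeated deletion of loops reduces $W$ to a simple cycle.

(a) Each band runs from a vertex of in-degree $2$ to the first vertex of out-degree $2$. Double the edges of the bands, so that $W$ becomes an Euler circuit. For a loop $U$, the degrees force every Euler circuit to contain $B_UUB_U$. Deleting $U$ and using induction shows that every Euler circuit has the same vertex sequence as $W$.

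(b) Inserting a loop either attaches a cycle at one vertex or adds a path parallel to a path whose interior vertices have degree $2$. Neither operation creates a $K_4$ minor.

(c) Here $u$ has out-degree $2$ and $v$ has in-degree $2$. So $U$ leads from the end of a band $B$ to the start of a band $B'$ through once-visited vertices. Suppose $B\ne B'$. Let $J$ be the part of $W$ that begins with the traversal of $B'$ after $U$ and ends with the other traversal of $B'$. Bands do not alternate, so no vertex of $J$ is visited outside $J$. Thus $u$ is not on $J$, and the last edge of $U$ is the only edge entering the vertex set of $J$. Every walk from $u$ to $v$ uses that edge, a contradiction.
\end{proof}

Write $Z$ for the walk $h_0$ and $z_t=h_0(t)$. A time $t$ is an \emph{anchor} if $h_1(t)=z_t$. If $a<b\le a+n$ are consecutive anchors and $b\ge a+2$, we call $h_1(a),\dots,h_1(b)$ an \emph{ear} and $z_a,\dots,z_b$ its \emph{span}.

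\begin{Claim}\label{cl:struct}
\begin{enumerate}[label=(\alph*)]
\item $Z$ is plain.
\item If $t$ is not an anchor, the two walks together visit $h_1(t)$ only once.
\item Suppose an ear occupies $[a,b]$, and $z_{a+d}=z_a$ and $z_{b+d}=z_b$ for some $d\not\equiv0\pmod n$. Then it is the only ear, and $z_{t+d}=z_t$ for $b\le t\le a+n$.
\end{enumerate}
\end{Claim}
\begin{proof}
Contexts are unresolved. So two or three occurrences of a context at different positions extend to an unresolved double or triple repeat.

(a) $Z$ is not a repetition, since the rotations of $\HH_0$ are distinct. By A1 it visits no vertex three times. The two occurrences of the last vertex of a band are followed by different letters. They are therefore the ends of the copies of an unresolved double repeat on $\HH_0$.

Let $\rho$ and $\rho'$ be the repeats of two different bands, and let $s$ be the context at the end of $\rho$. Their strings differ, since $s$ occurs only twice on $\HH_0$. Suppose a copy of $\rho$ lies inside a copy of $\rho'$. Then $s$ also occurs at the corresponding place in the other copy of $\rho'$. Both repeats are then the maximal extension of the two occurrences of $s$, so they coincide, a contradiction. By symmetry no two of the four copies are nested, and their starts have the same cyclic order as their ends. Alternating bands would thus give an unresolved intra-interleaved repeat, contrary to A1.

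(b) This occurrence of $h_1(t)$ covers a heterozygous locus. Otherwise the same context would end at time $t$ on $\HH_0$. An occurrence at another position would violate A2.

(c) The equalities $h_1(a)=z_{a+d}$ and $h_1(b)=z_{b+d}$ extend to unresolved inter-double repeats with the same offset. By A1 they are the same repeat. The times $t$ at which $h_1(t)$ lies inside its copy on $\HH_1$ form a circular interval, and $h_1(t)=z_{t+d}$ on this interval. By (b) the interval contains only anchors. It contains $a$ and $b$, so it contains $[b,a+n]$.
\end{proof}

If there is no anchor, $D$ is the disjoint union of $D_Z$ and a simple cycle, and Line 1 of Algorithm~\ref{alg:walk} is correct. Assume from now on that there is an anchor. Then $D$ consists of $D_Z$ and at least one ear. Each ear is a unitig, every other unitig lies in $D_Z$, and each span is a concatenation of unitigs.

We may assume that \emph{all unitigs of a span precede its ear in the order}. This can fail only when the span is a single unitig. In that case $Z$ traverses it only once, since otherwise Claim~\ref{cl:struct}(c) would make $Z$ a repetition. So the ear and its span are parallel paths, each used once in total, and we may exchange their roles. This is a switch of the haplotypes. It preserves the conclusions of Claim~\ref{cl:struct} and the times at which $Z$ traverses bands. These are all that the rest of the proof uses.

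\begin{Claim}\label{cl:discard}
The discarded unitigs are the ears and a set $\Lambda$ of loops of $Z$ with distinct bands. Hence $Z^-$ is $Z$ with the loops of $\Lambda$ deleted.
\end{Claim}
\begin{proof}
Every scanned unitig has a kept walk with the same ends and length. Concatenating these walks along a span shows that its ear is discarded. So all kept unitigs lie in $D_Z$, and by Claim~\ref{cl:plain}(c) every other discarded unitig is a loop of $Z$.

If two loops $U,U'$ share a band $B$, then $Z=BUBU'$. Every walk in $D_Z$ leaving the end of $B$ starts along $U$ or $U'$, so they cannot both be discarded.
\end{proof}

\begin{Claim}\label{cl:exists}
Some accepted trial inserts exactly the loops of $\Lambda$.
\end{Claim}
\begin{proof}
Choose an edge $e$ of $Z^-$ that $Z$ uses once. If $\Lambda=\emptyset$, one exists because $Z$ is plain. Otherwise write $Z=BUBC$ with $U\in\Lambda$ and take the first edge of $C$. At most one span contains $e$. Let $E$ be its ear, or \emph{none} if there is no such span.

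We show inductively that $W$ is always $Z$ with the unprocessed loops of $\Lambda$ deleted. A subwalk that avoids a loop remains a subwalk after the loop is deleted. So when an ear other than $E$ is processed, its span is a subwalk of $W$ avoiding $e$, and the ear is not inserted.

When $U\in\Lambda$ is processed, $W$ visits each vertex of $B_U$ once. A nonempty subwalk from the end of $B_U$ to its start uses every edge of $W$ outside $B_U$, including $e$. So $U$ is inserted.

The trial ends with $W=Z$. Every ear fits $Z$ and has length at most $n$. By A4, no $d_U$ with $U\in\Lambda$ divides $2n$. The trial is accepted.
\end{proof}

\begin{Claim}\label{cl:unique}
All accepted trials insert the same unitigs.
\end{Claim}
\begin{proof}
Suppose two accepted trials, with final walks $Z_1$ and $Z_2$, first differ at $U$. Say the first inserts $U$ and the second does not. Let $W$ be their common walk at that moment, and put $m=|W|$. Call a loop \emph{late} in a trial if it is inserted at that moment or afterwards.

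The ends of a discarded unitig lie on $Z^-$, and the vertices of a new band are visited once just before the insertion. So the band of a late loop is a subpath of $W$ whose vertices $W$ visits once. Within one trial these bands are vertex-disjoint.

By acceptance, $U$ fits $Z_2$ at some $P$ with $|P|\le|Z_2|$. This $P$ contains no late loop, so it is a subwalk of $W$ from the end of $B_U$ to its start. Hence $d_U=jm$ for some $j\ge1$, and $P$ passes $j$ times through the part of $W$ outside $B_U$. As $Z_2$ uses no edge three times,
\begin{equation}\label{eq:j}
d_U\in\{m,2m\}.
\end{equation}

Next, no loop $V$ is late in both trials. Otherwise $B_V$ is disjoint from $B_U$, by the first trial. Then $P$ enters $B_V$ by an edge of $W$, traverses it, and leaves by an edge of $W$. But whenever $Z_2$ enters $B_V$ by an edge of $W$, it leaves along $V$.

We now show that $m$ divides $d_V$ for every late loop $V$ of either trial, by induction along the order. The other trial does not insert $V$, so $V$ fits its final walk at some $P'$ made of earlier unitigs. Follow $P'$ and record the position on $W$ modulo $m$. An edge of $W$ advances it by $1$. A late loop $V'$ advances it by $-|B_{V'}|$, which is congruent to $|V'|$ by induction. So the total advance is congruent to $|P'|=|V|$. It is also congruent to $-|B_V|$, because $P'$ leads from the end of $B_V$ to its start. Thus $m$ divides $d_V$.

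It follows that $m$ divides $|Z_1|$. By \eqref{eq:j}, $d_U$ divides $2|Z_1|$, so the first trial is not accepted, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Claims~\ref{cl:discard}--\ref{cl:unique}, an accepted trial exists, its walk is $Z$, and its discarded, uninserted unitigs are the ears. If every ear fits only at its span, then $W'=h_1$. Otherwise, by Claim~\ref{cl:struct}(c), there is a single ear and each placement gives a rotation of $h_1$. The output is correct in both cases.

By I3, $n\le NL$. Each $S_j$ has at most $2n$ members, $D$ has at most $2n$ edges, and there are $O(n^2)$ trials. Walks of a prescribed length are found by dynamic programming over the length. The total time is polynomial.
\end{proof}

\emph{Remark:} A4 excludes a real ambiguity of circular genomes. Take strings with $|R|\ge L$, $|A|=|B|$ and $|RC|=2|RA|$. The genomes $(RARB,\,RC)$ and $(RCRA,\,RCRB)$ have the same set of $L$-mers.

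\subsection{Counting algorithm}
\subsubsection{Algorithm}
This algorithm is given $n$ and a parameter $k<L$. For each $(k+1)$-mer $w$, it divides the number of occurrences of $w$ in the reads by $\lambda(L-k)$ and rounds to the nearest integer $\mu(w)$. It forms the de Bruijn graph whose edges are the $w$ with $\mu(w)>0$ and whose vertices are their $k$-mers.

It then finds an integer circulation $f$ with $0\le f\le\mu$ and $\sum_wf(w)=n$, such that the supports of $f$ and $\mu-f$ are each connected. It returns the strings spelled by Euler circuits of $f$ and $\mu-f$.

\subsubsection{Sufficient conditions for correct reconstruction}
Let $M$ be the largest multiplicity of a $(k+1)$-mer in the genome.
\begin{enumerate}[label=C\arabic*)]
\item $L^*\le k+1\le L$.
\item $c\ge12M^2\ln(4n/\epsilon)\,/\,(1-k/L)$.
\end{enumerate}
Let $T$ be the set of $k$-mers that have an occurrence on $\HH_1$ covering a heterozygous locus, and have in-degree or out-degree at least $2$ in the genome's de Bruijn graph. Put $\tau=|T|$.

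\begin{Theorem}\label{th:count}
Under C1 and C2, the counting algorithm returns the genome up to switch errors with probability at least $1-\epsilon$. If also $k>\lI$, then $M\le4$, and with the same probability it does so in time $(\tau+2)^{O(\tau)}(nN)^{O(1)}$.
\end{Theorem}

Condition C1 can be met exactly when $L\ge L^*$, so the read length is optimal for every genome. If no double repeat of length at least $k$ covers a heterozygous locus on $\HH_1$, then $\tau=0$.

\subsubsection{Proof of the sufficiency of Conditions C1 and C2}
The Appendix shows that under C2, $\mu$ is the true $(k+1)$-spectrum with probability at least $1-\epsilon$. In that event $\HH_0$ supplies a feasible $f$. Any feasible $f$ gives two circular strings of length $n$ with the true spectrum, and these are correct by C1.

Now let $k>\lI$. Each $k$-mer occurs at most twice on each haplotype, so $M\le4$. It remains to find $f$ quickly.

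\begin{Claim}\label{cl:tw}
The de Bruijn graph has treewidth at most $\tau+8$.
\end{Claim}
\begin{proof}
Use the notation $h_i$, $Z$, $z_t$ with $k$-mers as contexts. The proof of Claim~\ref{cl:struct}(a) shows that $Z$ is plain. By Claim~\ref{cl:plain}(b), $D_Z$ has a tree decomposition with bags of size at most $3$. Components that are simple cycles have treewidth at most $2$ and can be ignored.

A unitig not contained in $D_Z$ has no edge or interior vertex in $D_Z$. Fix a time interval $[a,b]$ in which $h_1$ traverses it. If neither end is in $T$, then $h_1(a)=z_a$ and $h_1(b)=z_b$. In that case add $h_1(t)$ to every bag containing $z_t$, for $a<t<b$. This covers all edges of the unitig. The intervals have disjoint interiors and $Z$ visits each vertex at most twice, so the bags now have size at most $9$.

After $T$ is removed, each remaining unitig is a pendant or isolated path, and the width stays at most $8$. Finally, add $T$ to every bag.
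\end{proof}

For a graph of treewidth $w$, a tree decomposition of width $2w+1$ can be found in time $2^{O(w)}n$ \cite{kor}. We apply the standard dynamic program for connectivity problems \cite[Ch.~7]{cyg}, choosing $f$ on one edge at a time. A state records
\begin{itemize}
\item the inflow and outflow of $f$ so far at each bag vertex, each at most $4$;
\item for each of $f$ and $\mu-f$, the partition of the bag vertices in its support into components, and whether a component has been completed;
\item the sum of $f$ so far.
\end{itemize}
A vertex may leave the bag only when it is balanced, and a completed component must be the whole support. There are $(\tau+2)^{O(\tau)}\cdot O(n)$ states per bag. This proves Theorem~\ref{th:count}.

\section{A necessary condition for all efficient algorithms}
\subsection{Statement}

\begin{Theorem}\label{th:hard}
There is an absolute constant $C$ such that the following hold for every fixed $\delta\in(0,1)$ and integer $q\ge1$. Consider genomes whose heterozygous loci are at least $q$ apart and for which $\ld\ge n^{1-\delta}$.
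\begin{enumerate}[label=(\alph*)]
\item Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm, given the complete $(\ld+1)$-spectrum, recovers every such genome with $\max(L^*,\lI)\le Cq\log n$ up to switch errors with probability at least $2/3$.
\item Given such a genome, it is NP-hard to distinguish $L^*>n^{1-\delta}$ from $L^*\le Cq\log n$.
\end{enumerate}
\end{Theorem}

The spectrum lets an algorithm simulate any polynomial number of reads of length at most $\ld+1$. The read length in (a) is sharp, since Theorem~\ref{th:main} recovers every genome from its $(\ld+2)$-spectrum. Taking $q=1000$ makes the haplotypes at least $99.9\%$ identical.

We reduce satisfiability to finding a path whose removal leaves a digraph connected. Bang-Jensen and Simonsen \cite{bjs} proved a problem of this kind NP-complete for $2$-regular digraphs. We need in addition that the path is forced by lengths and that the remaining edges have a unique Euler circuit.

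\subsection{Construction}
Let $\varphi$ be a CNF formula with nonempty clauses of at most four literals. For each clause $\gamma$ and each assignment $\alpha$ to its variables that satisfies it, introduce a variable $y_{\gamma,\alpha}$. For each such variable $y$ and each literal $z$ made true by $\alpha$, build a gadget on vertices $\mathsf{s,a,b,t}$ with the following edges.
\[
\begin{array}{c|cccccc}
\text{edge}&\mathsf{sa}&\mathsf{sb}&\mathsf{at}&\mathsf{bt}&\mathsf{ab}&\mathsf{ba}\\\hline
\text{length}&1&2&2&1&1&1\\
\text{literal}&y&\bar y&z&\bar z&&
\end{array}
\]
The shortest paths from $\mathsf s$ to $\mathsf t$ are $\mathsf{sat}$, $\mathsf{sabt}$ and $\mathsf{sbt}$. Regard a literal as true if the path \emph{avoids} its edge. The three paths then give the three assignments with $y\Rightarrow z$. The unused edges form the trails $\mathsf{sbabt}$, $\mathsf{sbat}$ and $\mathsf{sabat}$, respectively.

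Chain the gadgets by identifying each $\mathsf t$ with the next $\mathsf s$. Let $s^*$ and $t^*$ be the ends of the chain. There are two kinds of \emph{constraint sets}:
\begin{itemize}
\item any two edges in different gadgets that carry opposite literals;
\item for each clause $\gamma$, a set with one edge carrying $y_{\gamma,\alpha}$ for each $\alpha$.
\end{itemize}
A shortest $s^*$--$t^*$ path is \emph{good} if it avoids an edge of every constraint set. Sets of the first kind force all gadgets to agree on each variable. Sets of the second kind force some $y_{\gamma,\alpha}$ to be true for each $\gamma$, and the implications allow at most one. Hence good paths correspond bijectively to satisfying assignments of $\varphi$, and a good path avoids \emph{exactly} one edge of each constraint set.

Multiply all lengths by one more than the number of constraint sets, and let $\sigma$ be the resulting distance from $s^*$ to $t^*$. For each constraint set, subdivide each of its edges by a new vertex, keeping lengths positive integers with the same total. Join these new vertices in a directed cycle whose edges have length $\sigma+1$. These cycles are vertex-disjoint.

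Let $\Sigma$ be the total length so far. Add edges $e_0,e_1$ from $t^*$ to $s^*$, of lengths $\Sigma-\sigma$ and $\sigma$. Every vertex of the resulting digraph $\Gamma$ has in-degree and out-degree $2$. A \emph{split} is a pair of closed trails of length $\Sigma$ that together use every edge once.

\begin{Claim}\label{cl:split}
Splits correspond bijectively to satisfying assignments of $\varphi$. Each has the form $(e_0P,\ Qe_1)$, where $P$ is a good path, and both trails are plain.
\end{Claim}
\begin{proof}
The rest of the trail through $e_0$ leads from $s^*$ to $t^*$ and has length $\sigma$. So it is a shortest path $P$ of the chain. The unused gadget edges and $e_1$ form a plain closed walk. A constraint cycle meets this walk once for each edge of its set that $P$ avoids.

Thus the edges outside $e_0P$ are connected exactly when $P$ is good. In that case each cycle is inserted as a loop at a single once-visited vertex. The result is plain, and it is the only Euler circuit by the proof of Claim~\ref{cl:plain}(a).
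\end{proof}

We now turn $\Gamma$ into strings. Put $r=\lceil(2\Sigma)^{1/\delta}\rceil$. Replace each vertex by a path of $r$ \emph{nodes}, and each edge of length $j$ by a path of $(2j-1)r$ nodes. Give the nodes distinct addresses over $\{\mathtt A,\mathtt C\}$ of a common length $\beta=O(\log(r\Sigma))$. Reserve the first and last letters, so that the two nodes following a vertex path differ in their first letter and the two preceding it differ in their last letter. In one node of $e_0$, change an interior letter of the address to $\mathtt T$.

The \emph{word} of a node is $\mathtt G$ followed by its address, with $q-1$ letters $\mathtt A$ inserted after every letter. Its length is $\omega=q(\beta+1)$. An edge spells the words of its tail vertex followed by its own words. A split then gives a genome
\[
\HH_0=\text{spelling of }e_0P,\qquad \HH_1=\text{spelling of }Qe_1,
\]
with $n=2r\omega\Sigma$. Here $e_0$ and $Q$ occupy the same positions. Heterozygous loci occur only at multiples of $q$. All rotations are distinct, because each edge word occurs once.

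Put $\ell=r\omega+2q-1$. Since $n\ge(2\Sigma)^{1/\delta}$, we have $\ell\ge n/(2\Sigma)\ge n^{1-\delta}$. Also $2\omega\le Cq\log n$ for an absolute constant $C$, and $n$ is polynomial in the size of $\varphi$.

\subsection{Proof of Theorem~\ref{th:hard}}

\begin{Claim}\label{cl:spec}
For the genome of any split:
\begin{enumerate}[label=(\alph*)]
\item $\ld=\ell$;
\item the $(\ell+1)$-spectrum is the same for all splits and can be computed from $\Gamma$ in polynomial time;
\item if the split is unique, then $\max(L^*,\lI)\le2\omega$.
\end{enumerate}
\end{Claim}
\begin{proof}
(a) The letter $\mathtt G$ marks the start of each word, and any substring of length $2\omega$ contains a whole word. Edge words occur once and vertex words twice. So the double repeats of length at least $2\omega$ come from the vertices $v$ of $\Gamma$. The string $\hat v$ of such a repeat consists of the $r$ words of $v$, with $q-1$ more letters on the left and $q$ more on the right. Its length is $\ell$.

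(b) Each haplotype alternates between strings $\hat v$ and nonempty connecting pieces, one for each edge. A window of length $\ell+1$ meets exactly one connecting piece. The windows meeting the piece of an edge $uv$ are determined by that piece, $\hat u$ and $\hat v$. Every edge is used once.

(c) Take a pair of circular strings of length $n$ with the same $2\omega$-spectrum. Each contains a $\mathtt G$, and the window starting at any $\mathtt G$ consists of the words of two adjacent nodes. So each string spells a closed walk. The multiplicities of these windows show that every edge of $\Gamma$ is used once. The pair therefore comes from a split, and $L^*\le2\omega$.

No word occurs three times and both trails are plain. Hence no repeat in I1 has length $2\omega$ or more. Suppose two inter-double repeats of such length had the same offset. The two trails would then have stretches of equal length between the same two vertices. Exchanging these stretches would give a second split. So $\lI<2\omega$.
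\end{proof}

For part (a) of the theorem, we use the theorem of Valiant and Vazirani \cite{vv}: $\mathrm{NP}=\mathrm{RP}$ if some randomized polynomial-time algorithm rejects all unsatisfiable 3-CNF formulas and accepts uniquely satisfiable ones with probability at least $2/3$.

Given $\varphi$, compute the multiset in Claim~\ref{cl:spec}(b), which is defined even if there is no split. Run the supposed assembler on it for its allotted time. For each of the $n^2$ pairs of rotations of the output, look at the positions of $e_0$ and remove the known letter of $e_0$ from each unordered pair of letters. Try to read the remaining letters as a trail $Q$, and decode an assignment from it. Accept only if some decoded assignment satisfies $\varphi$.

An unsatisfiable formula is never accepted. If $\varphi$ is uniquely satisfiable, its genome belongs to the class in (a), by Claims~\ref{cl:split} and~\ref{cl:spec}. With probability at least $2/3$ the output is correct up to switch errors, and then some pair of rotations reveals $Q$. This proves (a).

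For (b), take a 3-CNF formula $\psi$ in variables $x_i$. Add a new variable $x_0$ to every clause, and add the clauses $\bar x_0\vee x_i$. The resulting formula $\varphi$ has the all-true solution and one further solution for each solution of $\psi$. Output the genome of the all-true solution. If $\psi$ is unsatisfiable, then $L^*\le2\omega$.

Otherwise a second split has the same $(\ell+1)$-spectrum. Suppose its genome equaled ours up to switch errors. The unique letter $\mathtt T$ would force the two copies of $e_0$ to be aligned. Its other haplotype would then spell our $Q$ at these positions. Since $Q$ determines $P$, the splits would coincide. Hence $L^*>\ell+1$, which proves (b). \hfill$\square$

\emph{Remark:} In the genomes of part (a), $\HH_0$ has no intra-double repeat of length $2\omega$ or more. With the full spectrum as the read set and $k=\ell$, they satisfy A1, A3 and A4. So, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm satisfies Theorem~\ref{th:main} with A2 omitted.

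\section{Comparison on human chromosome 19}
We ran no new experiments and use the statistics reported in \cite{mjk}. There, $\HH_0$ is a real chromosome and $\HH_1$ is obtained from it by random substitutions. At both substitution rates, $\lI=9{,}317$ and $\ld=16{,}810$. The resulting read lengths are as follows.
\begin{center}
\small
\begin{tabular}{|l|c|c|}
\hline
Substitution rate & $10^{-3}$ & $10^{-4}$\\\hline
Lower bound \cite{mjk} & 9,319 & 9,319\\
Greedy \cite{mjk} & 16,812 & 39,261\\
De Bruijn graph \cite{mjk} & 16,812 & 16,812\\
Corollary~\ref{cor:cov}, under its hypothesis & 9,319 & 9,319\\\hline
\end{tabular}
\end{center}
The hypothesis concerns only repeats of length at least $9{,}318$. It fails if such a repeat contains a random substitution that is matched by the same letter in the other copy, or if its copies on $\HH_0$ lie at a distance dividing $2n$. We have not checked it on the simulated sequences, so the last row is conditional.

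The coverage requirement also changes. The de Bruijn graph algorithm needs about $(1-(\ld+1)/L)^{-1}$ times the Lander--Waterman depth \cite{mjk}. In Corollary~\ref{cor:cov}, the first term is the Lander--Waterman term itself, and with $k=\lI+1$ the second involves only repeated strings of length at most $\lI$.

\section{Conclusions and Future Work}
When the long repeats avoid the heterozygous loci on one haplotype and meet the non-degeneracy condition, the read-length gap of \cite{mjk} closes in polynomial time. For arbitrary genomes the exact read length $L^*$ is attainable. Unless $\mathrm{NP}=\mathrm{RP}$, it is not always attainable in polynomial time, in contrast with the haploid case. Theorem~\ref{th:hard}(b) also shows that no efficiently checkable list of repeat conditions determines $L^*$, unless $\mathrm P=\mathrm{NP}$.

Several questions remain. We do not determine the optimal coverage when $L$ is close to the threshold, since A3 and C2 ask for more than I1--I3. Our hard genomes are artificial, and A2 may have useful relaxations that treat the haplotypes symmetrically. Read errors, insertions and deletions, and higher ploidy are not treated here.

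\appendix[Coverage Analysis]
\subsection{Context graph algorithm}
A given flanking of a string of length $\ell<k$ lies in the reads from at least $L-\ell-1$ starting points. It is missed by all reads with probability at most
\[
\Bigl(1-\frac{L-\ell-1}{2n}\Bigr)^N\le e^{-\lambda(L-\ell-1)} .
\]
Suppose that I3 holds and that no flanking counted by the $b_\ell$ is missed. The string of a double or triple repeat is branching and occurs at two or more positions. So every such repeat shorter than $k$ is resolved. As $k>\lI$, this gives A1. Together with the hypothesis of Corollary~\ref{cor:cov}, it gives A2 and A4. A string with three flankings occurs at two or more positions, so A3 holds as well. Theorem~\ref{th:main} and a union bound prove the corollary.

\subsection{Counting algorithm}
Let the $(k+1)$-mer $w$ have multiplicity $m\ge1$. Its number $X$ of occurrences in the reads is a sum of $N$ independent variables in $[0,M]$, and $\mathbb EX=\lambda(L-k)m$. Rounding gives $m$ unless $|X-\mathbb EX|\ge\mathbb EX/(2m)$. By the Chernoff bound, this has probability at most
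\[
2\exp\Bigl(-\frac{\mathbb EX}{12Mm^2}\Bigr)\le2\exp\Bigl(-\frac{\lambda(L-k)}{12M^2}\Bigr).
\]
Under C2 this is at most $\epsilon/(2n)$. There are at most $2n$ such strings $w$, and no other string of this length appears in a read. So $\mu$ is the true spectrum with probability at least $1-\epsilon$.

\end{document}
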